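# Reinforcement Learning under Sparse Nonlinear Dynamics: Logarithmic Regret and the Price of Weak Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirschstein (2026) asks whether sparsity makes reinforcement learning as sample-efficient for nonlinear dynamics as it does for linear ones. We answer this question for episodic control of a $d$-dimensional diffusion with quadratic cost, bounded inputs and unit noise in every coordinate. The drift is an unknown bounded-degree combination of $N$ known regressors, comprising smooth, non-degenerate state features and the inputs. The input matrix is injective on sparse vectors. We assume neither convexity, nor weak coupling, nor a short horizon.

Given an exact planner, our algorithm has expected regret $O(d\min\{M,\sqrt{M\Lambda},\Lambda/\gamma\})$ over $M$ episodes. Here $\Lambda=\log(3dNM)$, and $\gamma\le1$ is an unknown lower bound on the magnitude of the nonzero coefficients. For a dictionary of tanh features, unit horizon and large $d$, we prove a matching minimax lower bound when $M\le d^{2/5}$, or when $\gamma\ge d^{-1/5}$ and $M\le d^{10}$. With linear features, the same algorithm has regret $O(d\Lambda\log(2M))$ for every $\gamma$. Logarithmic regret per state variable thus survives nonlinearity when the couplings are bounded away from zero, and can fail polynomially when they are not.

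## 1 Introduction

### 1.1 Learning to Control a Large Network

An agent that controls a network observes all of its components in every episode. If each component has few neighbours, a number of episodes logarithmic in the size of the network suffices to estimate every local law. One would hope that the regret per component is equally small.

Kirschstein (2026) develops this idea for episodic linear-quadratic control. His algorithm, SAMBL, plans against a row-wise LASSO estimate and has logarithmic regret under a restricted eigenvalue assumption. The thesis ends by singling out nonlinear dynamics as its most compelling open question. This paper takes up that question.

### 1.2 What Nonlinearity Changes

**The quadratic bound is lost.** Logarithmic regret usually follows from showing that the excess cost is quadratic in the parameter error. A nonlinear network, however, can have several collective modes of operation with nearly equal cost. Small errors in many coefficients can add up and select the wrong mode. We show that no quadratic bound holds uniformly in the dimension.

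**A weaker property remains.** The optimal cost is still smooth in each coefficient separately, uniformly in the dimension. This suffices when the estimation errors are independent and centred. We design an estimator that produces such errors and a controller that can exploit them.

**Weak couplings become expensive.** Centred errors require the correct support, and a coupling of size $\gamma$ takes about $\Lambda/\gamma^2$ episodes to locate. We construct networks in which every learner loses an amount of order $d\gamma$ per episode until then. The *signal gap* $\gamma$, which Kirschstein introduces to stabilise his experiments, therefore enters the minimax rate.

### 1.3 Related Work

**Linear dynamics.** Basei et al. (2022) prove nearly logarithmic regret for episodic linear-quadratic control, using the time variation of the optimal policy for identification. We use their *self-exploration* mechanism. Szpruch et al. (2021) treat convex costs. Ibrahimi et al. (2012) obtain square-root regret for sparse systems along one trajectory.

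**Nonlinear dynamics.** Kakade et al. (2020) obtain square-root regret for dynamics that are linear in known features. Wang et al. (2025) obtain polylogarithmic regret with constants polynomial in the dimensions. They assume a persistently exciting optimal policy and a smooth planning map. Blanchet et al. (2026) prove nearly logarithmic regret for discretised diffusions under regularity and exploration conditions. Their concern is uniformity in the time step, whereas ours is the dependence on dimension.

**Sparse nonlinear models.** Zolman et al. (2025) combine sparse dictionaries with reinforcement learning but give no regret bound. For factored Markov decision processes, square-root regret is known with given structure (Osband & Van Roy, 2014) and with unknown structure (Rosenberg & Mansour, 2021). Boveiri & Mohajerin Esfahani (2026) obtain nearly dimension-free square-root bounds for tracking with matched uncertainty. We know of no earlier logarithmic bound per coordinate for general nonconvex networks, nor of a lower bound like Theorem 2.

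**Borrowed ideas.** Our support estimator is a variant of the Dantzig selector (Candès & Tao, 2007). The subsequent correction modifies the decorrelation method of Deshpande et al. (2018), and the splitting of one Gaussian estimate into two is data fission (Leiner et al., 2025). The controller runs an internal model, in the spirit of Garcia & Morari (1982). That Gaussian errors are paid for through the trace of a Hessian is familiar from online optimisation (Abernethy et al., 2014). We also use the exponential transform for quadratic backward equations (Kobylanski, 2000), the drift representation of a change of measure (Föllmer, 1985), and the second-moment method for sparse detection (Ingster & Suslina, 2003).

### 1.4 Contributions and Outline

Chapter 2 collects background. In the setting of Section 3.1 and under Assumptions 1–3, our contributions are the following.

- **An algorithm (Chapter 3).** The controller adds Brownian bridges to a Gaussian estimate, which turns the estimation error into white noise. It uses an exact planner, needs no exploration episode, and does not know $\gamma$.
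- **A regret bound (Chapter 4).** The regret is $O(d\min\{M,\sqrt{M\Lambda},\Lambda/\gamma\})$. We prove the eigenvalue condition that the estimator needs from the assumptions on the system.
- **A lower bound (Chapter 5).** For tanh features and the parameter range stated in the abstract, no learner improves on this rate by more than a constant factor.

## 2 Background

### 2.1 Optimal Control via Dynamic Programming

Let $\varphi$ be a vector of $C^2$ functions on $\mathbb R^d$ with bounded first and second derivatives. Put $z(x,u)=(\varphi(x),u)\in\mathbb R^N$ and $\Theta=[A\ B]\in\mathbb R^{d\times N}$. Consider the dynamics and cost
$$
dx=\Theta z(x,u)\,dt+dw,\qquad J=\mathbb E\int_0^T(|x|^2+|u|^2)\,dt. \tag{2.1}
$$
Controls take values in $[-1,1]^p$. They may be progressively measurable for any filtration in which $w$ is a standard Brownian motion.

Let $\mathcal H(y)=\min_{u\in[-1,1]^p}(|u|^2+u\cdot y)$. The minimiser $\mathsf u(y)$ is $-y/2$ clipped to the cube. Since $\nabla\mathcal H=\mathsf u$ is $\frac12$-Lipschitz, the function $\operatorname{gap}(u,y)=|u|^2+u\cdot y-\mathcal H(y)$ satisfies
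$$
0\le\operatorname{gap}(\mathsf u(y'),y)\le\tfrac14|y-y'|^2. \tag{2.2}
$$

**Theorem B.1** (Fleming & Rishel, 1975, Chapter VI, Theorems 4.1 and 6.2). *The value function $V=V^\Theta$ is continuous, has polynomial growth, and is $C^{1,2}$ for $t<T$. It solves*
$$
\partial_tV+\tfrac12\operatorname{tr}\nabla^2V+|x|^2+A\varphi(x)\cdot\nabla V+\mathcal H(B^\top\nabla V)=0,\qquad V(T,\cdot)=0.
$$
*The feedback $\pi_\Theta=\mathsf u(B^\top\nabla V)$ is optimal.*

This feedback is bounded and locally Lipschitz in $x$ for $t<T$, so the optimal trajectory is a strong solution. We write $J_\star(\Theta)=V^\Theta(0,0)$. If $dx=(\Theta z+\varrho)dt+dw$ for an additional drift $\varrho$, Itô's formula gives
$$
dV=\big[-|x|^2-|u|^2+\operatorname{gap}(u,B^\top\nabla V)+\varrho\cdot\nabla V\big]dt+\nabla V\cdot dw. \tag{2.3}
$$

### 2.2 Probabilistic and Combinatorial Tools

We use the theorems of Lévy and Girsanov, martingale representation, and the Burkholder–Davis–Gundy inequalities (Karatzas & Shreve, 1991). We also use Bernstein's inequality (Vershynin, 2018). For $1\le a\le n$, the mean of $n$ independent centred variables of bounded sub-exponential norm is $O(\sqrt{a/n})$ with probability at least $1-2e^{-a}$.

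Finally, for every large even $\ell$ there is a 3-regular *expander* on $\ell$ vertices (see Hoory et al., 2006). This means that every function $f$ on the vertices, with mean $\bar f$, satisfies
$$
\sum_v(f_v-\bar f)^2\le C\sum_{\text{edges }vv'}(f_v-f_{v'})^2 \tag{2.4}
$$
with an absolute constant $C$.

## 3 Method

We first state the learning problem (Section 3.1) and then the algorithm (Section 3.2). Section 3.3 explains why its data identify the system.

### 3.1 Problem Formulation

**Dynamics and episodes.** The agent controls (2.1) with an unknown matrix $\Theta_\star=[A_\star\ B_\star]$ for $M$ episodes. Each episode starts at $x(0)=0$ with fresh noise. The agent knows $\varphi$ and observes the state continuously. Its input is a nonanticipative function of its observations and an independent random seed.

**Sparsity.** Row $i$ of $\Theta_\star$ is denoted $\theta_{\star,i}$ and has an unknown support $S_i$ with $|S_i|\le s$. We say that $\Theta_\star$ has *signal gap* $\gamma\in[0,1]$ if all its nonzero entries have magnitude at least $\gamma$.

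**Regret.** A controller with expected episode cost $J$ has regret $r=J-J_\star(\Theta_\star)\ge0$. The expected sum over all episodes is $R_M$. We put $\Lambda=\log(3dNM)$.

### 3.2 The Algorithm

#### 3.2.1 Row-wise estimation

The estimator takes a batch of $n$ episodes and treats each row $i$ in three steps. An integral $\int_{(k)}$ runs over episode $k$ of the batch. The constants $C_0,C_1,C_2$ are fixed in Chapter 4.

**Support.** Put $G=\frac1n\sum_k\int_{(k)}zz^\top dt$ and $y_i=\frac1n\sum_k\int_{(k)}z\,dx_i$. Let $\theta_i^\circ$ minimise $\|y_i-G\theta\|_\infty$ over $s$-sparse vectors, and set
$$
\hat S_i=\{j:|\theta^\circ_{ij}|>C_1\sqrt{\Lambda/n}\}.
$$

**Decorrelation.** Put $U=\hat S_i$, $\eta=C_2/n$, and
$$
\chi=\frac{z_U}{T(1+|z_U|^2)},\qquad H_k=\int_{(k)}\chi z_U^\top dt.
$$
Starting from $E_0=I$, define
$$
D_k=\frac{\eta E_{k-1}}{\eta+\|E_{k-1}\|_F},\qquad E_k=E_{k-1}-D_kH_k,
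$$
$$
\bar\theta_i=\sum_kD_k\int_{(k)}\chi\,dx_i,\qquad \Sigma_i=\sum_kD_k\Big(\int_{(k)}\chi\chi^\top dt\Big)D_k^\top.
$$

**Splitting.** Put $\varepsilon^2=8\eta\sqrt s/T$. We will see that $\Sigma_i\preceq\frac{\varepsilon^2}4I$ always. Draw independently $\zeta_i\sim\mathcal N(0,\frac{\varepsilon^2}2I-\Sigma_i)$ and $\zeta_i'\sim\mathcal N(0,\frac{\varepsilon^2}2I)$. Set
$$
\hat\theta_i=\bar\theta_i+\zeta_i+\zeta_i',\qquad \tilde\theta_i=\bar\theta_i+\zeta_i-\zeta_i',
$$
with zeros outside $\hat S_i$. The output is $(\hat S,\hat\Theta,\tilde\Theta,\varepsilon)$.

#### 3.2.2 The bridge controller

The controller uses $\tilde\Theta$ to reconstruct the noise and $\hat\Theta$ to plan. In each episode it draws independent standard Brownian bridges $\beta^\circ_{ij}$ on $[0,T]$ for $j\in\hat S_i$, and sets the other entries of $\beta^\circ$ to zero. Define
$$
Y(t)=t\tilde\Theta+\varepsilon\sqrt T\beta^\circ(t),\qquad \rho_i=(1+\varepsilon^2T|z_{\hat S_i}|^2)^{-1/2},
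$$
where $z=z(x,u)$. The controller runs an internal state $\hat x$, starting at zero, according to
$$
d\nu_i=\rho_i\Big(dx_i-\sum_jz_j\,dY_{ij}\Big),\qquad d\hat x=\hat\Theta z(\hat x,u)\,dt+d\nu,\qquad u=\pi_{\hat\Theta}(t,\hat x). \tag{3.1}
$$
The coefficients have linear growth and are locally Lipschitz for $t<T$, so the closed loop has a unique strong solution. If $\tilde\Theta=\hat\Theta$ and $\varepsilon=0$, then $\hat x=x$ and we recover certainty equivalence.

#### 3.2.3 Full algorithm

**Algorithm 1.** Divide the episodes into epochs of lengths $n_k=2^k\lceil C_0\Lambda\rceil$, for $k\ge0$, stopping after $M$ episodes.

1. In epoch $0$, play $\pi_{\Theta_0}$ for any fixed $\Theta_0$ satisfying Assumptions 2 and 3 below.
2. In epoch $k+1$, play the bridge controller built from the data of epoch $k$.

### 3.3 Identifiability Considerations

Under feedback the input is a function of the state, so its effect may be confounded with the drift. This is the drift-control asymmetry described by Kirschstein. Near the end of an episode, however, the optimal input is approximately $-(T-t)B^\top x(T)$, whatever the nonlinearity. It falls linearly to zero while the features stay almost constant. Proposition 1 uses these different time profiles to separate the two blocks.

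## 4 Regret Analysis

After stating the assumptions (Section 4.1), we prove that the closed loop is informative (Section 4.2). We then bound the estimation error (Section 4.3) and the per-episode regret (Section 4.4). Section 4.5 gives the main results.

### 4.1 Assumptions

Fix $s,L\ge1$ and $T>0$. Throughout, $c$ and $C$ denote positive constants that depend only on these three numbers.

**Assumption 1** (Dictionary). Each feature $\varphi_j$ depends on at most $s$ coordinates. Its value at zero and its first and second partial derivatives are bounded by $L$. For $X\sim\mathcal N(0,TI_d)$ and every $2s$-sparse vector $a$, we have $\mathbb E(a\cdot\varphi(X))^2\ge|a|^2/L$.

**Assumption 2** (Bounded degree). The entries of $\Theta_\star$ are bounded by $L$. Each row has at most $s$ nonzeros. Each state coordinate and each input enters the drift of at most $s$ rows.

**Assumption 3** (Actuation). $|B_\star b|\ge|b|/L$ for every $2s$-sparse vector $b$.

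None of the assumptions refers to a policy or to closed-loop data. The third is a sparse form of the self-exploration condition $B_\star^\top B_\star\succ0$ used by Kirschstein. Together with the second, it gives $p\le sd$.

**Example** (Swing networks). The features $1$, $x_j$ and $\sin(x_j-x_k)$ for $j<k$ satisfy Assumption 1 for each $s\ge2$, with $L$ independent of $d$. Indeed, they are linearly independent, and up to relabelling there are finitely many sets of $2s$ features. The assumptions thus cover swing equations without linearisation, given bounded degrees and coefficients, noise in every coordinate, and a separate input of gain at least $1/L$ for each actuated generator.

### 4.2 Locality and Self-Exploration

A *pattern* is a family of row supports obeying the degree bounds of Assumption 2. A *network* is a matrix supported on a pattern, with entries bounded by $L+2$.

For a pattern, put $\Gamma_{kl}=sL(L+2)$ if $x_l$ enters row $k$, and $\Gamma_{kl}=0$ otherwise. This matrix dominates the Jacobian of the drift entrywise. Both $\Gamma$ and $\Pi=e^{T\Gamma}$ have row and column sums at most $C$.

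A *weight* is a function $\omega(x)=\sum_lc_l(1+|x_l|)$ with $c_l\ge0$ and $\sum_lc_l=1$. We write $y=O_q(a)$ if every coordinate of the process $y$ has $L^q$ norm at most $Ca$ at every time. Unit vectors are denoted $\mathbf e_i$.

**Lemma 1** (Locality). *The following hold for every network.*

*(i) If a continuous process satisfies $|y(t)|\le f(t)+\int_0^t\Gamma|y|$ coordinatewise and $f=O_q(a)$, then $y=O_q(a)$.*

*(ii) Under any control from $x(0)=0$, the variables $\sup_t|x_i|$, $\sup_t|z_j|$ and $\sup_t\omega(x)$ have sub-Gaussian norm at most $C$, for all $i$, $j$ and all weights $\omega$. In particular, $r\le Cd$ for every controller.*

*(iii) For each $i$ there is a weight such that $|\partial_iV|\le C\omega(x)$ and*
$$
|\partial_iV(t,x)-2(T-t)x_i|\le C(T-t)^2\omega(x).
$$

*(iv) For each entry $(i,j)$ of the pattern there is a weight such that, if $\Theta^h=\Theta+h\mathbf e_i\mathbf e_j^\top$ is also a network, then $|V^{\Theta^h}-V^\Theta|\le C|h|\omega(x)^2$.*

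*The weights depend only on the pattern and the indices.*

*Proof.* Gronwall's inequality gives $|y(t)|\le f(t)+\int_0^t\Gamma e^{(t-t')\Gamma}f(t')dt'$. Minkowski's inequality then yields (i). Likewise, a trajectory started from $(t,x)$ satisfies
$$
\sup_{t'}|x_k(t')|\le\sum_l\Pi_{kl}\Big(C+|x_l|+\sup_{t'}|w_l(t')-w_l(t)|\Big), \tag{4.1}
$$
which gives (ii).

For (iii), hold the control process and the noise fixed. The derivative $y(t')=\partial x(t')/\partial x_i$ satisfies $|y(t')-\mathbf e_i|\le(t'-t)\Gamma\Pi\mathbf e_i$ coordinatewise. By (4.1), $|\mathbb Ex_i(t')-x_i|\le C(t'-t)\omega(x)$ for a suitable weight. Since $\Gamma\Pi$ has bounded column sums, another use of (4.1) shows that the derivative of the cost is
$$
2\mathbb E\int_t^Tx(t')\cdot y(t')\,dt'=2(T-t)x_i+O\big((T-t)^2\omega(x)\big)
$$
for some weight. This bound is uniform over controls and therefore passes to the infimum. Averaging $\omega$ with $1+|x_i|$ gives the bound on $|\partial_iV|$.

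For (iv), use the same control and noise in both systems. Their $k$-th coordinates differ by at most $|h|\Pi_{ki}\int|z_j|$. Sum the resulting cost differences over $k$, using (4.1) and Cauchy–Schwarz. The bound is again uniform over controls. □

Call a bridge controller *$\delta$-accurate* if $\hat S_i\subseteq S_i$ for all $i$, $\varepsilon\le\delta$, and all entries of $\hat\Theta-\Theta_\star$ and $\tilde\Theta-\Theta_\star$ are bounded by $\delta$. With $\Delta=\hat\Theta-\Theta_\star$, the tracking error $\xi=x-\hat x$ satisfies
$$
d\xi=\big[\hat A(\varphi(x)-\varphi(\hat x))-\Delta z(x,u)\big]dt+d(w-\nu). \tag{4.2}
$$

**Lemma 2** (Tracking). *For a fixed $\delta$-accurate controller with $\delta\le1$, we have $\xi=O_4(\delta)$. Moreover, $d\nu=\varrho\,dt+dw'$, where $w'$ is a Brownian motion and $\|\varrho_i(t)\|_{L^4}\le C\delta(T-t)^{-1/2}$.*

*Proof.* Write $d\beta^\circ=d\beta'-\beta^\circ dt/(T-t)$, with $\beta'$ a Brownian motion. Substituting into (3.1) gives
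$$
dw_i'=\rho_i(dw_i-\varepsilon\sqrt T\,z\cdot d\beta_i'),\qquad
\varrho_i=\rho_i\Big((\theta_{\star,i}-\tilde\theta_i)\cdot z+\varepsilon\sqrt T\,\frac{z\cdot\beta_i^\circ}{T-t}\Big).
$$
By the choice of $\rho_i$ and Lévy's theorem, $w'$ is a Brownian motion. The bound on $\varrho$ follows from Lemma 1(ii) and $\operatorname{Var}\beta^\circ_{ij}(t)\le T-t$. Since $1-\rho_i\le\varepsilon^2T|z_{\hat S_i}|^2$, we obtain $w-\nu=O_4(\delta)$. Now apply Lemma 1(i) to (4.2). □

**Lemma 3** (Non-degenerate marginals). *Under any control, $\mathbb E(a\cdot\varphi(x(T)))^2\ge c|a|^2$ for $2s$-sparse $a$, and $\mathbb E(a\cdot x(T))^2\ge c|a|^2$ for $2s^2$-sparse $a$.*

*Proof.* Let $|a|=1$, and let $f$ be either of the two variables. It depends on a set $I$ of at most $2s^2$ coordinates. Let $\mathbb Q$ be the Girsanov measure that removes the drift of these coordinates. Novikov's condition holds on short intervals by Lemma 1(ii).

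Under $\mathbb Q$ the system is again a network with bounded inputs. Hence
$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\tfrac12\mathbb E_{\mathbb Q}\int|(\Theta_\star z)_I|^2dt\le C.
$$
Also $x_I(T)\sim\mathcal N(0,TI)$ under $\mathbb Q$, so $\mathbb E_{\mathbb Q}f^2\ge c$ and $\mathbb E_{\mathbb Q}f^4\le C$. By the Paley–Zygmund inequality, an event $\mathcal A=\{|f|\ge c\}$ has $\mathbb Q(\mathcal A)\ge c$. The inequality $\mathbb Q(\mathcal A)\log(1/\mathbb P(\mathcal A))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ gives $\mathbb P(\mathcal A)\ge c$. □

**Proposition 1** (Self-exploration). *There are constants $\delta_0\in(0,1]$ and $\kappa>0$ such that, under $\pi_{\Theta_0}$ and under every $\delta_0$-accurate controller,*
$$
\mathbb E\int_0^T(v\cdot z)^2dt\ge\kappa|v|^2\quad\text{for all $2s$-sparse }v. \tag{4.3}
$$

*Proof.* In the first case, put $\hat x=x$ and let $B'$ be the input block of $\Theta_0$. In the second, put $B'=B_\star$.

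Clipping changes a number $y$ by at most $y^2$, and $x(T-h)-x(T)=O_2(\sqrt h)$. Lemmas 1(iii) and 2 therefore give
$$
u(T-h)=-hB'^\top x(T)+O_2\big(h(\sqrt h+\delta_0)\big).
$$
Split $v=(a,b)$ into its feature and input parts. Put $X_1=a\cdot\varphi(x(T))$ and $X_2=B'b\cdot x(T)$. For $h\le\tau$,
$$
v\cdot z(T-h)=X_1-hX_2+O_2\big((\sqrt\tau+\delta_0)(|a|+\tau|b|)\big).
$$
The vector $B'b$ is $2s^2$-sparse. By Lemma 3 and Assumption 3,
$$
\mathbb E\int_0^\tau(X_1-hX_2)^2dh\ge c\tau\,\mathbb E(X_1^2+\tau^2X_2^2)\ge c\tau(|a|^2+\tau^2|b|^2).
$$
For sufficiently small constants $\tau$ and $\delta_0$, the error has at most half the norm of the main term in $L^2([0,\tau]\times\Omega)$. This proves (4.3). □

### 4.3 Bounding the Estimation Error

The regret analysis needs the distribution of the error as well as its size. Under the *ideal law*, $\hat S=S$, and all entries of $\hat\Theta-\Theta_\star$ and $\tilde\Theta-\Theta_\star$ on the support are independent $\mathcal N(0,\varepsilon^2)$ variables.

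**Proposition 2** (Gaussian estimates). *The constants $C_0,C_1,C_2$ can be chosen so that the following hold. Suppose the batch consists of $n\ge C_0\Lambda$ independent episodes of a controller satisfying (4.3).*

*(i) With probability at least $1-CM^{-2}$, the output is $\delta$-accurate with $\delta=C\sqrt{\Lambda/n}\le\delta_0$.*

*(ii) If $n>4C_1^2\Lambda/\gamma^2$, the output is within total variation distance $CM^{-2}$ of the ideal law.*

*Proof.* We fix $C_1$ and $C_2$ below, and then take $C_0$ sufficiently large.

*Support.* The variables $\int z_jz_{j'}dt$ are sub-exponential by Lemma 1(ii). So are the variables $\int z_jdw_i$, because
$$
\mathbb P\Big(\Big|\int z_jdw_i\Big|>a\Big)\le\mathbb P\Big(\int z_j^2dt>a\Big)+2e^{-a/2}.
$$
By Bernstein's inequality, with probability at least $1-M^{-2}$ all entries of $G-\mathbb EG$ and of $y_i-G\theta_{\star,i}$ are at most $C\sqrt{\Lambda/n}$ in magnitude. On this event, $v=\theta^\circ_i-\theta_{\star,i}$ satisfies
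$$
\tfrac\kappa2|v|^2\le v^\top Gv\le\sqrt{2s}\,|v|\,\|Gv\|_\infty\le C|v|\sqrt{\Lambda/n}.
$$
Choose $C_1$ so that this gives $|v|\le C_1\sqrt{\Lambda/n}$. Then $\hat S_i\subseteq S_i$, and every omitted coefficient is at most $2C_1\sqrt{\Lambda/n}$ in magnitude. Under the hypothesis of (ii), $\hat S=S$.

*Contraction.* We analyse the remaining steps for every fixed nonempty $U\subseteq S_i$. There are at most $2^sd$ such pairs $(i,U)$.

We have $0\preceq H_k\preceq I$. For a unit vector $v$ supported on $U$, Cauchy–Schwarz gives
$$
\kappa^2\le\mathbb E\int\frac{(v\cdot z)^2}{1+|z_U|^2}dt\cdot\mathbb E\int(v\cdot z)^2(1+|z_U|^2)\,dt.
$$
Thus $\mathbb EH_k\succeq\kappa'I$ for a constant $\kappa'>0$. Set $C_2=8\sqrt s/\kappa'$, and put
$$
f_k=\|E_k\|_F,\qquad \alpha_k=\frac\eta{\eta+f_{k-1}},\qquad X_k=\frac{\operatorname{tr}(E_{k-1}H_kE_{k-1}^\top)}{f_{k-1}^2}.
$$
Then $X_k\in[0,1]$ has conditional mean at least $\kappa'$ given the earlier episodes. Since $E_k=E_{k-1}(I-\alpha_kH_k)$ and $\alpha_k<1$,
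$$
0<f_k\le f_{k-1}(1-\alpha_kX_k/2). \tag{4.4}
$$
It follows that $f_k/\eta+\log f_k$ decreases by at least $X_k/2$ in step $k$. By Azuma's inequality, $\sum_kX_k\ge\kappa'n/2$ except with probability $e^{-cn}$. In that case $f_n\le\sqrt s\,e^{-\kappa'n/8}$.

Next, $\int_{(k)}\chi\chi^\top dt\preceq H_k/T$ and $\alpha_kf_{k-1}\le\eta$. Hence (4.4) gives the deterministic bound
$$
\operatorname{tr}\Sigma_i\le\frac\eta T\sum_k\alpha_kf_{k-1}X_k\le\frac{2\eta f_0}T\le\frac{\varepsilon^2}4.
$$

*Gaussianity.* Since $\sum_kD_kH_k=I-E_n$,
$$
\bar\theta_i=(I-E_n)\theta_{\star,i,U}+b_i+Z_i,\qquad Z_i=\sum_kD_k\int_{(k)}\chi\,dw_i.
$$
Here $b_i$ is the contribution of the coefficients in $S_i\setminus U$. The variable $Z_i$ is the terminal value of a continuous martingale with bracket $\Sigma_i$, and the martingales of different rows are orthogonal.

Write $\zeta_i=\zeta_i^{(1)}+\zeta_i^{(2)}$, with conditionally independent Gaussian summands of covariances $\frac{\varepsilon^2}4I-\Sigma_i$ and $\frac{\varepsilon^2}4I$. For deterministic vectors $v_i$,
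$$
\mathbb Ee^{\mathrm i\sum v_i\cdot(Z_i+\zeta_i^{(1)})}
=e^{-\varepsilon^2\sum|v_i|^2/8}\;\mathbb Ee^{\mathrm i\sum v_i\cdot Z_i+\frac12\sum v_i^\top\Sigma_iv_i}
=e^{-\varepsilon^2\sum|v_i|^2/8}.
$$
The last expectation equals one because it is that of a bounded exponential martingale. Thus the vectors $Z_i+\zeta_i^{(1)}$ are independent and have law $\mathcal N(0,\frac{\varepsilon^2}4I)$.

*Part (i).* For $U=\hat S_i$, use $\|D_k\|\le C_2/n$, $|\chi|\le1/T$ and the bound on the omitted coefficients. On the event of the first step, these give $|b_i|\le C\sqrt{\Lambda/n}$. A union bound over the pairs $(i,U)$ controls $E_n$ and bounds all Gaussian terms by $C\varepsilon\sqrt\Lambda$.

*Part (ii).* Take $U=S_i$, so that $b_i=0$. Without the terms $E_n\theta_{\star,i}$, the errors of $\bar\theta_i+\zeta_i$ would be independent $\mathcal N(0,\frac{\varepsilon^2}2I)$ vectors. Adding and subtracting $\zeta'_i$ would then give exactly the ideal law.

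Except with probability $de^{-cn}$, those terms have total norm at most $C\sqrt d\,e^{-cn}$. Condition on the data and on $\zeta^{(1)}$. The terms then shift the independent Gaussian $\zeta^{(2)}$, which costs at most $C\sqrt d\,e^{-cn}/\varepsilon\le M^{-2}$ in total variation. □

### 4.4 Bounding the Per-Episode Regret

We first bound the regret for arbitrary small errors.

**Proposition 3** (Arbitrary errors). *A $\delta$-accurate controller with $\delta\le1$ has $r\le Cd\delta$. If $\varphi(x)=x$, then $r\le Cd\delta^2$.*

*Proof.* Apply (2.3) to $V^{\hat\Theta}$ along $\hat x$. By Lemmas 1(iii) and 2,
$$
\mathbb E\int(|\hat x|^2+|u|^2)dt=J_\star(\hat\Theta)+\mathbb E\int\varrho\cdot\nabla V^{\hat\Theta}dt\le J_\star(\hat\Theta)+Cd\delta.
$$
Replacing $\hat x$ by $x$ costs at most $Cd\delta$. Applying Lemma 1(iv) one entry at a time gives $J_\star(\hat\Theta)\le J_\star(\Theta_\star)+Cd\delta$. This proves the first claim.

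Now let $\varphi(x)=x$, so that $\|\Theta_\star\|_{\rm op}\le C$ and $\|\Delta\|_{\rm op}\le C\delta$. The cost from $(t,x)$ is a quadratic function of $x$ and the control process $u\in L^2$, and it is strongly convex in $u$. Its gradient in $(x,u)$ is $C$-Lipschitz. This gradient changes by at most $C\delta(|x|+\sqrt d)$ when $\hat\Theta$ replaces $\Theta_\star$.

The minimising controls for $(\Theta_\star,x)$ and $(\hat\Theta,\hat x)$ therefore differ by at most $C|x-\hat x|+C\delta(|x|+\sqrt d)$. Since $\nabla V$ is the $x$-gradient at the minimiser, the same bound holds for $|\nabla V^{\hat\Theta}(t,\hat x)-\nabla V^{\Theta_\star}(t,x)|$. By (2.2), (2.3) and Lemma 2,
$$
r\le\tfrac14\mathbb E\int\big|\hat B^\top\nabla V^{\hat\Theta}(t,\hat x)-B_\star^\top\nabla V^{\Theta_\star}(t,x)\big|^2dt\le Cd\delta^2.\qquad\square
$$

For nonlinear features, the following property takes the place of convexity.

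**Lemma 4** (Smoothness in one coefficient). *Consider matrices on a fixed pattern with entries bounded by $L+1$. For each entry $(i,j)$ of the pattern, the derivative $\partial_{ij}J_\star$ exists and is $C$-Lipschitz in that entry.*

*Proof.* Let $V^h$ be the value function of $\Theta+h\mathbf e_i\mathbf e_j^\top$, and put $W=V^h-V^0$. By Lemma 1 there is one weight with $|W|\le C|h|\omega^2$ and $|z_j|+|\partial_iV^h|\le C\omega$.

Along the optimal trajectory of $\Theta$, (2.2) and (2.3) give
$$
dW=(q-hz_j\partial_iV^h)\,dt+\nabla W\cdot dw,\qquad 0\le q\le C_3|\nabla W|^2+h^2(\partial_iV^h)^2. \tag{4.5}
$$
Here $q$ is the gap term, and we used $\|B\|_{\rm op}\le C$.

Let $\Psi(y)=\cosh(\lambda y)-1$ with $\lambda=4C_3$. Then
$$
\tfrac12\Psi''-C_3|\Psi'|\ge\lambda^2/4,\qquad |\Psi'(y)|\le\lambda^2|y|e^{\lambda|y|}.
$$
The process $\Psi(W)$ is nonnegative and vanishes at $T$. Itô's formula therefore gives
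$$
\frac{\lambda^2}4\mathbb E\int|\nabla W|^2dt\le C|h|\,\mathbb E\int|\Psi'(W)|\omega^2dt\le Ch^2\,\mathbb E\int\omega^4e^{C|h|\omega^2}dt\le Ch^2.
$$
The last step holds for $|h|\le c$ by Lemma 1(ii). For such $h$, the variable $\sup_t\Psi(W)$ is integrable, which justifies removing a localisation.

Taking expectations in (4.5) now yields
$$
W(0,0)=h\,\mathbb E\int z_j\partial_iV^0dt+O(h^2).
$$
This two-sided expansion holds uniformly in $\Theta$, so the derivative exists. Adding the expansions at two nearby values of the entry proves the Lipschitz bound. □

Lemma 4 concerns each system under its own optimal policy. The bridges let us use it for a policy planned against the wrong system, because they make the internal model follow its optimal law exactly.

**Proposition 4** (Gaussian errors). *Under the ideal law with $\varepsilon\le1$,*
$$
\mathbb Er\le Cd\big(\varepsilon^2+de^{-1/(2\varepsilon^2)}\big).
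$$

*Proof.* Replace every entry of $\Delta$ that exceeds one in magnitude by zero. Since $r\le Cd$, this accounts for the second term. The entries of $\Delta$ remain independent and centred.

*Whitening.* Write $Y(t)=t\Theta_\star+\varepsilon\sqrt T\beta(t)$. Each entry of $\beta$ on the support is a Brownian bridge plus $t/T$ times an independent $\mathcal N(0,T)$ variable. Hence $\beta$ is a Brownian motion, independent of $(\Delta,w)$.

The controller uses $\tilde\Theta$ only through $Y$. We may therefore work in the filtration generated by $\Delta$, $w$ and $\beta$. The stochastic integrals are unchanged, since their integrands are continuous and they are limits of the same Riemann sums. In this filtration,
$$
d\nu_i=\rho_i(dw_i-\varepsilon\sqrt T\,z\cdot d\beta_i).
$$
By Lévy's theorem, $\nu$ is a Brownian motion independent of $\Delta$. Thus $(\hat x,u)$ is the optimal trajectory of $\hat\Theta$ driven by $\nu$. It is measurable for $\mathcal G=\sigma(\Delta,\nu)$, and its expected cost given $\Delta$ is $J_\star(\hat\Theta)$.

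*The unexplained noise.* Put $\mu_i=w_i-\int\rho_i\,d\nu_i$. This martingale is orthogonal to $\nu$, and $d\langle\mu_i\rangle=(1-\rho_i^2)dt$. Since $w_i-\nu_i-\mu_i=\int(\rho_i-1)d\nu_i$, we get
$$
\mu=O_4(\varepsilon),\qquad w-\nu=\mu+O_4(\varepsilon^2).
$$
Every bounded $\mathcal G$-measurable variable is a function of $\Delta$ plus a stochastic integral against $\nu$. Orthogonality therefore gives $\mathbb E[\mu(t)\mid\mathcal G]=0$.

*Linearisation.* Lemma 1(i) and (4.2) give $\xi=O_4(\varepsilon)$. Let $F(t)$ be the Jacobian of $\hat A\varphi$ at $\hat x(t)$, and define
$$
d\xi^0=(F\xi^0-\Delta z(\hat x,u))\,dt+d\mu,\qquad \xi^0(0)=0.
$$
In each row, the remainder in the drift of (4.2) is bounded by a bounded number of terms $C|\xi_k\xi_l|$ and $C|\Delta_{ij}\xi_l|$. Lemma 1(i) thus gives $\xi-\xi^0=O_2(\varepsilon^2)$.

The conditional mean $\bar\xi=\mathbb E[\xi^0\mid\mathcal G]$ solves $\dot{\bar\xi}=F\bar\xi-\Delta z(\hat x,u)$. Expanding $|x|^2=|\hat x+\xi|^2$, we obtain
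$$
\mathbb Er=\mathbb E\big[J_\star(\hat\Theta)-J_\star(\Theta_\star)\big]+2\mathbb E\int\hat x\cdot\bar\xi\,dt+O(d\varepsilon^2). \tag{4.6}
$$

*Envelope identity.* Given $\Delta$, freeze the processes $u$ and $\nu$ and vary one entry of $\hat\Theta$. The resulting cost is differentiable, is at least $J_\star$, and equals $J_\star$ at $\hat\Theta$. The two functions therefore have the same derivative there. The process $\bar\xi$ is the linear response of $\hat x$ to the parameter change $-\Delta$, so
$$
2\mathbb E\Big[\int\hat x\cdot\bar\xi\,dt\Bigm|\Delta\Big]=-\sum_{i,j}\Delta_{ij}\,\partial_{ij}J_\star(\hat\Theta).
$$

*Cancellation.* By Lemma 4, setting $\Delta_{ij}$ to zero changes $\partial_{ij}J_\star(\hat\Theta)$ by at most $C|\Delta_{ij}|$. The changed derivative is independent of the centred variable $\Delta_{ij}$. Each of the at most $sd$ summands therefore has expectation $O(\varepsilon^2)$.

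Finally, move from $\Theta_\star$ to $\hat\Theta$ one entry at a time. In each step the linear term has mean zero, and Lemma 4 bounds the remainder by $C\Delta_{ij}^2$. The first term of (4.6) is thus also $O(d\varepsilon^2)$. □

### 4.5 Main Results

We use the convention $1/0=\infty$.

**Theorem 1** (Regret bound). *Under Assumptions 1–3, if $\Theta_\star$ has signal gap $\gamma\in[0,1]$, Algorithm 1 satisfies*
$$
R_M\le Cd\min\Big\{M,\ \sqrt{M\Lambda},\ \frac\Lambda\gamma\Big\}.
$$
*If $\varphi(x)=x$, it also satisfies $R_M\le Cd\Lambda\log(2M)$. The constant depends only on $s$, $L$ and $T$.*

*Proof.* The bound $CdM$ follows from Lemma 1(ii). Epoch $0$ costs at most $Cd\min\{M,\Lambda\}$.

The first controller satisfies (4.3). By Propositions 1 and 2(i), each controller passes this property to the next, except with probability $CM^{-2}$. There are at most $1+\log_2M$ epochs, so all failures together contribute at most $Cd$.

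Suppose the controller of epoch $k$ satisfies (4.3). By Propositions 2(i) and 3, epoch $k+1$ has expected regret at most $Cd\sqrt{\Lambda n_k}$. Summing this geometric series gives $Cd\sqrt{M\Lambda}$.

The terms with $n_k\le4C_1^2\Lambda/\gamma^2$ sum to at most $Cd\Lambda/\gamma$. For larger $n_k$, Propositions 2(ii) and 4 apply with $\varepsilon^2=C/n_k$. For large $C_0$ they bound the expected regret per episode by $Cd(1/n_k+M^{-2})$. Each such epoch costs at most $Cd$, so together they cost at most $Cd\Lambda$.

For linear features, Proposition 3 bounds the regret of every epoch by $Cd\Lambda$. □

For the converse, we use the *tanh dictionary*
$$
1,\qquad \tanh x_j,\qquad \tanh x_j\tanh x_k\quad(j<k).
$$
These features are orthogonal under the Gaussian law, so Assumption 1 holds for $s\ge2$ and large $L$.

**Theorem 2** (Lower bound). *Take the tanh dictionary, $T=1$ and $s=5$. There are absolute constants $L,d_0,c>0$ with the following property. Let $d\ge d_0$ and $\gamma\in[0,1]$, and suppose that $\gamma\ge d^{-1/5}$ or $M\le d^{2/5}$. Then there is $p\le d$ such that every learner has*
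$$
R_M\ge cd\min\Big\{M,\ \sqrt{M\log d},\ \frac{\log d}\gamma\Big\}
$$
*on some system with $p$ inputs and signal gap $\gamma$ that satisfies Assumptions 1–3.*

The proof occupies Chapter 5.

**Corollary 1** (Minimax regret). *In the setting of Theorem 2, suppose also that $M\le d^{10}$. Then the minimax regret equals $d\min\{M,\sqrt{M\log d},(\log d)/\gamma\}$ up to absolute constant factors.*

*Proof.* Here $N\le d^2$, so $\Lambda\le C\log d$. Combine Theorems 1 and 2. □

For example, take $M=\lfloor d^{2/5}\rfloor$. With a constant signal gap, the minimax regret per coordinate has order $\log d$. Without a gap, it has order $d^{1/5}\sqrt{\log d}$. For linear features it is $O(\log^2d)$ in both cases.

*Remark* (Failure of the quadratic bound). Suppose certainty equivalence had regret at most $Cd\delta^2$ for all $\delta$-accurate estimates. The proof of Theorem 1 would then give regret $Cd\Lambda\log(2M)$ without a signal gap, contradicting Theorem 2. Thus the quadratic bound in Proposition 2(ii) of Kirschstein (2026) has no such dimension-free extension to nonlinear networks.

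## 5 Hard Networks

The hard system consists of many clusters, each of which can operate in a positive or a negative mode at almost the same cost (Section 5.1). Weak couplings make one mode of each cluster preferable. The learner cannot tell which, because it does not know where those couplings end (Section 5.2). Throughout this chapter, $T=1$.

### 5.1 A Cluster with Two Modes

Take a 3-regular expander on $\ell$ vertices. Give each vertex a state $x_v$ and an input $u_v$, and each edge $e=vv'$ a state $y_e$. With $h_v=\tanh x_v$, let
$$
dx_v=b(2h_v+u_v)\,dt+dw_v,\qquad dy_e=b^2(1-h_vh_{v'})\,dt+dw_e.
$$
Let $J_\ell$ be the optimal cost of this cluster. We measure its mode by
$$
\sigma_v=\int_0^1\psi(t)h_v(t)\,dt,\qquad \bar\sigma=\frac1\ell\sum_v\sigma_v,
$$
where $\psi(t)=\frac32(1-t^2)$ is a probability density.

**Lemma 5** (Alignment). *There is an absolute constant $b\ge1$ such that the optimal policy has $\mathbb E|\bar\sigma|\ge0.9$, uniformly in $\ell$.*

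*Proof.* In this proof, $o(1)$ refers to $b\to\infty$ and is uniform in $\ell$.

Consider first the control $u\equiv1$. While $x_v\ge-1/4$, its drift is at least $b/2$. With probability at least $1-e^{-b/4}$, we therefore have $x_v(t)\ge bt/2+w_v(t)$ throughout. Hence $\mathbb E\int(1-h_v)dt=o(1)$. Moreover, $0\le1-h_vh_{v'}\le2-h_v-h_{v'}$ and $|x_v|\le3b+|w_v|$. This control thus shows that $J_\ell\le\ell b^4o(1)$.

Now consider the optimal policy. Since $y_e(t)-w_e(t)=b^2\int_0^t(1-h_vh_{v'})$, the bound on $J_\ell$ gives
$$
\sum_e\mathbb E\int_0^1\Big(\int_0^t(1-h_vh_{v'})\Big)^2dt=\ell\,o(1).
$$
By Cauchy–Schwarz and $\psi(t)\le3(1-t)$, we get $\sum_e\mathbb E\int\psi(1-h_vh_{v'})dt=\ell\,o(1)$. Now use the identity
$$
2(1-h_vh_{v'})=(h_v-h_{v'})^2+(1-h_v^2)+(1-h_{v'}^2).
$$
Together with Jensen's inequality and (2.4), it yields
$$
\frac1\ell\sum_v\mathbb E(\sigma_v-\bar\sigma)^2=o(1),\qquad \frac1\ell\sum_v\mathbb Eq_v=o(1), \tag{5.1}
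$$
where $q_v=\int\psi\,\mathbf 1\{|x_v|<2\}\,dt$.

When $|x_v|\ge1$, the drift points away from zero and has magnitude at least $b/2$, whatever the input. After $|x_v|$ reaches $2$, it therefore returns to $1$ with probability at most $e^{-b}$. Outside this event, $x_v$ has the same sign at all times when $|x_v|\ge2$. Since $\tanh2>0.96$, this gives $|\sigma_v|\ge0.96-2q_v$. By (5.1), $\mathbb E|\bar\sigma|\ge0.96-o(1)$. □

We fix this value of $b$. The next lemma shows that either mode can be favoured cheaply.

**Lemma 6** (Choosing a mode). *For large $\ell$ and either sign $\tau$, some control has cost at most $J_\ell+C\sqrt\ell$ and satisfies $\tau\,\mathbb E\bar\sigma\ge0.4$.*

*Proof.* The control problem is invariant under a change of sign of all vertex states, inputs and vertex noises. Under the optimal policy, reversing the vertex noises therefore preserves the realised cost and reverses $\bar\sigma$.

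Define $\mathbb Q$ by the density $1+\frac\tau2\operatorname{sign}\bar\sigma$. By symmetry it is a probability measure, and the realised cost has mean $J_\ell$ under it. Also $\tau\mathbb E_{\mathbb Q}\bar\sigma=\frac12\mathbb E|\bar\sigma|\ge0.45$.

By martingale representation and Girsanov's theorem, there is an adapted process $\alpha$ such that $w'=w-\int\alpha\,dt$ is a $\mathbb Q$-Brownian motion. It satisfies
$$
\mathbb E_{\mathbb Q}\int|\alpha|^2dt=2\,\mathrm{KL}(\mathbb Q\|\mathbb P)\le2\log\tfrac32<1.
$$
Apply the same control process to the cluster driven by $w'$. This is an admissible control under $\mathbb Q$. The drift is $C$-Lipschitz in the Euclidean norm, so the two trajectories stay within distance $C\int|\alpha|dt$.

The new cost is consequently at most $(\sqrt{J_\ell}+C)^2\le J_\ell+C\sqrt\ell$. The mean of $\bar\sigma$ changes by at most $C/\sqrt\ell$. □

### 5.2 Proof of Theorem 2

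*Construction.* Put
$$
g=\min\Big\{1,\ \max\Big\{\gamma,\sqrt{\tfrac{\log d}{10M}}\Big\}\Big\},\qquad M'=\min\Big\{M,\Big\lfloor\frac{\log d}{10g^2}\Big\rfloor\Big\}.
$$
Let $\ell$ be the smallest even integer above $C_4/g^2$, where $C_4$ is a large constant, and put $K=\lfloor d/(5\ell)\rfloor$. For large $d$, the hypotheses give $g\ge d^{-1/5}$. Hence
$$
\ell/K\le Cd^{-1/5},\qquad e^{g^2M'}\le d^{1/10},\qquad K\ell\ge d/10. \tag{5.2}
$$

Take $K$ disjoint copies of the cluster, and draw independent uniform signs $\tau_1,\dots,\tau_K$. For each vertex label $v$, add a block of $2K$ *sensor* states. Assign the $K$ copies of $v$ to distinct sensors of that block, uniformly at random and independently across blocks.

A sensor assigned to vertex $v$ of cluster $k$ has drift $30-g\tau_kh_{k,v}$. An unassigned sensor has drift $30$. This uses $4.5K\ell$ coordinates, and the remaining ones have zero drift.

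There are $p=K\ell$ inputs. Each vertex state enters five rows, and the columns of $B_\star$ are orthogonal with norm $b$. Every realisation thus has signal gap $\gamma$ and satisfies the assumptions with an absolute constant $L$.

*The cost.* An assigned sensor has state $30t+w(t)-g\tau_k\int_0^th_{k,v}$. Expanding the square shows that its expected cost differs from that of an unassigned sensor by $-20g\tau_k\mathbb E\sigma_{k,v}$, up to an error of at most $2g$. Under any control, the total cost is therefore within $2gK\ell$ of
$$
J_0+\sum_{k=1}^K\big(J^{(k)}-20g\ell\,\tau_k\mathbb E\bar\sigma_k\big). \tag{5.3}
$$
Here $J_0$ does not depend on the control, the signs or the assignment, and $J^{(k)}\ge J_\ell$ is the cost of cluster $k$.

Applying Lemma 6 independently in each cluster gives
$$
J_\star(\Theta_\star)\le J_0+K\big(J_\ell+C\sqrt\ell-6g\ell\big). \tag{5.4}
$$

*The signs stay hidden.* Fix a learner and a cluster $k$. Condition on the signs and assignments of all other clusters. The sensors $\iota_1,\dots,\iota_\ell$ of cluster $k$ are then independent, and each is uniform on the $K+1$ free positions of its block.

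Let $\mathbb P_\pm$ be the law of the seed and the first $M'$ episodes given $\tau_k=\pm1$. Let $\mathbb P_0$ be their law when cluster $k$ is disconnected from the sensors. By Girsanov's theorem, $d\mathbb P_\pm/d\mathbb P_0$ is the average over $\iota$ of the stochastic exponentials $\mathcal E(Z_\iota)$, where
$$
Z_\iota=\mp g\sum_v\int h_{k,v}\,dw_{\iota_v}
$$
and the integrals run over all $M'$ episodes.

Different sensors have independent noises. Whatever the learner does, we thus have
$$
\langle Z_\iota,Z_{\iota'}\rangle\le g^2M'\,\#\{v:\iota_v=\iota'_v\}.
$$
Use $\mathcal E(Z_\iota)\mathcal E(Z_{\iota'})=\mathcal E(Z_\iota+Z_{\iota'})e^{\langle Z_\iota,Z_{\iota'}\rangle}$ and average over independent $\iota,\iota'$. By (5.2), for large $d$,
$$
\mathbb E_0\Big(\frac{d\mathbb P_\pm}{d\mathbb P_0}\Big)^2\le\Big(1+\frac{e^{g^2M'}}K\Big)^\ell\le\exp(Cd^{-1/10})\le1.01.
$$
Since $|\bar\sigma_k|\le1$, Cauchy–Schwarz gives $|\mathbb E_\pm\bar\sigma_k-\mathbb E_0\bar\sigma_k|\le0.1$ in each of these episodes. Averaging over the random system, we get $\mathbb E[\tau_k\bar\sigma_k]\le0.1$.

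*Conclusion.* By (5.3), the learner's average cost in each of the first $M'$ episodes is at least $J_0+K(J_\ell-4g\ell)$. Subtracting (5.4) leaves an average regret per episode of at least
$$
K(2g\ell-C\sqrt\ell)\ge gK\ell\ge gd/10,
$$
provided $C_4$ is large enough. Later episodes have nonnegative regret. Some realisation therefore has $R_M\ge gdM'/10$. The definitions of $g$ and $M'$ give $gM'\ge c\min\{M,\sqrt{M\log d},(\log d)/\gamma\}$. □

## 6 Conclusion

### 6.1 Summary

Under Assumptions 1–3, a nonlinear network with a constant signal gap can be controlled with logarithmic regret per coordinate, even though its graph is unknown. As the gap shrinks, the worst-case regret grows like $1/\gamma$ until it reaches the square-root rate. Corollary 1 shows this to be sharp within its range. Linear networks have no such dependence on the gap.

### 6.2 Limitations

The results are statistical. The planner solves a $d$-dimensional Hamilton–Jacobi–Bellman equation, and we make no claim of computational efficiency. The dependence of the constants on $s$, $L$ and $T$ is not optimised, and is at least exponential in our proofs.

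The setting also differs from Kirschstein's. We bound the inputs and the number of rows that a variable enters. We use identity cost matrices, a fixed initial state and continuous observation.

The lower bound is proved for one dictionary, and it leaves open the regime where both $\gamma<d^{-1/5}$ and $M>d^{2/5}$. We have also not shown that the bridges are necessary: under a constant gap, certainty equivalence with an unbiased estimate might suffice.

### 6.3 Future Work

- **Adaptation to the instance.** The lower bound uses clusters with competing modes. A bound that reflects whether the true system has such modes would connect the linear and nonlinear rates.
- **Approximate planning.** Proposition 4 uses exact optimality through Lemma 4 and the envelope identity. It would be useful to know which tractable planners preserve the cancellation.
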